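# GENERIC CONTINUITY OF SOLUTION MAPPINGS OF VECTOR EQUILIBRIUM PROBLEMS WITHOUT METRIZABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak vector equilibrium problems with $m$ criteria on a compact convex subset $X$ of a Hausdorff locally convex space. The bifunctions are continuous, vanish on the diagonal and are convex in the second variable. We determine exactly those $X$ on which a generic problem has only strict solutions and is a point of continuity of the solution mapping. The condition is expressed through sets of homological codimension $m$. It holds for all $m$ on every weakly compact convex subset of a Banach space, although Fort's theorem can fail there. For each $m$ we construct an $X$ on which generic continuity holds with $m$ criteria and fails with $m+1$. We also show that a fixed continuous moving constraint can destroy generic continuity on a weakly compact set.

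*Mathematics Subject Classification*: 49J40, 49K40, 90C31, 54E52.

*Key words and phrases*: Vector equilibrium problem, Solution mapping, Generic continuity, Strict solution, Homological codimension.

## 1. Introduction

Let $X$ be a nonempty compact convex subset of a real Hausdorff locally convex space, and let $m\ge1$. Denote by $\mathcal E_m$ the set of continuous maps $f=(f_1,\dots,f_m):X\times X\to\mathbb R^m$ such that $f(x,x)=0$ and each $f_i(x,\cdot)$ is convex. It is a complete metric space under the uniform norm, and we call its elements *problems*. The vector equilibrium problem asks for $x\in X$ such that

$$\text{(VEP)}\qquad f(x,y)\notin-\operatorname{int}\mathbb R^m_+\quad\text{for all }y\in X.$$

Let $\Omega(f)$ be its solution set. A solution $x$ is *strict* if

$$f(x,y)\notin-\mathbb R^m_+\quad\text{for all }y\in X\setminus\{x\}.$$

By Fan's inequality [6], $\Omega(f)\ne\emptyset$. The mapping $\Omega$ has closed graph and is therefore upper semicontinuous (u.s.c.). If it is also lower semicontinuous (l.s.c.) at $f$, then every continuous parametric family passing through $f$ has a solution mapping that is continuous at the corresponding parameter. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal E_m$.

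Kimura and Yao [8] study continuity of solution mappings without assuming metrizability. They obtain lower semicontinuity from quasiconcavity and from solutions that are strict for every feasible $y$, including $y=x$. Such solutions do not exist when $f(x,x)=0$.

The usual alternative to structural assumptions is generic continuity. For metrizable $X$ it follows from Fort's theorem [7]; see Tan, Yu and Yuan [12], and [13] for related work on vector problems. Fort's theorem fails for weakly compact ranges: $t\mapsto[0,e_t]\subset\ell^2([0,1])$ is weakly u.s.c. and nowhere weakly l.s.c. On such ranges the theory of minimal u.s.c. mappings gives one stable solution of a generic problem, but does not control the others. The closest exact result we know is due to Čoban, Kenderov and Revalski [3]: a generic continuous function on a compact space has a unique minimizer if and only if the space has a dense completely metrizable subspace.

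We prove the following.

- Generic strictness of all solutions implies generic continuity of $\Omega$, and is equivalent to the existence of an *$m$-sieve* on $X$ (Theorem 4.1). For $m=1$ this is the condition of [3].
- Weakly compact convex sets in Banach spaces have $m$-sieves for every $m$ (Theorem 5.1).
- Each additional criterion gives a strictly stronger condition, even for continuity alone (Example 1).

The main tool is Theorem 3.1: if $X$ is infinite-dimensional, generic solution sets avoid a compact set exactly when it has codimension at least $m$. Strictness is part of our equivalence; we do not claim that generic continuity alone implies the existence of a sieve.

## 2. Preliminaries

Open subsets of $X$ are relatively open. Homology is singular with integer coefficients. We write $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, and $B^k$ for the closed unit ball of $\mathbb R^k$.

**Definition 2.1.** (Codimension; see [1, 4]). For a compact set $A\subset X$ we write $\operatorname{codim}A\ge m$ if
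$$H_j(U,U\setminus A)=0\quad\text{for all }j<m\text{ and all convex open }U\subset X.$$
Otherwise we write $\operatorname{codim}A<m$.

Thus $\operatorname{codim}A\ge1$ means that $A$ is nowhere dense. Codimension at least $2$ means that, in addition, $A$ disconnects no convex open set.

**Definition 2.2.** ($m$-sieve; compare the sieves of [2]). An *$m$-sieve* on $X$ is a family of nonempty open sets $V_s$, indexed by the nodes of a rooted tree with levels $0,1,2,\dots$, such that:

(i) the root carries $X$, and $\operatorname{cl}V_t\subset V_s$ whenever $t$ is a child of $s$;

(ii) every compact subset of the *remainder* $V_s\setminus\bigcup\{V_t:t\text{ is a child of }s\}$ has codimension at least $m$;

(iii) the sets along any infinite branch have at most one common point.

A *chart* is a continuous affine map $\pi:X\to\mathbb R^n$ whose image has nonempty interior. Any finitely many continuous affine functions factor affinely through one chart. If $X$ is infinite-dimensional, $n$ can be taken arbitrarily large. By compactness, the sets $\{(x,y):|\pi x-\pi y|<\eta\}$ form a base of the uniformity of $X$.

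Let $A\subset X$ be compact and $k\ge3$. Let $U\subset X$ and $B\subset\mathbb R^k$ be nonempty convex open sets with $0\in B$. The set $Y=(U\times B)\setminus(A\times\{0\})$ is simply connected, since paths and discs can be moved off $0$ in the second coordinate. The Künneth formula gives

$$\widetilde H_{j+k-1}(Y)\cong H_{j+k}(U\times B,Y)\cong H_j(U,U\setminus A).\tag{1}$$

This stabilization is familiar from the theory of homological $Z_n$-sets [1].

**Lemma 2.1.** *Let $A\subset X$ be compact.*

(i) *Suppose that every continuous map from a compact polyhedron of dimension at most $m-1$ into $X$ can be uniformly approximated by continuous maps missing $A$. Then $\operatorname{codim}A\ge m$.*

(ii) *Suppose that $\operatorname{codim}A\ge m$ and $k\ge3$. Then every continuous map from a compact polyhedron of dimension at most $k+m-1$ into $X\times\mathbb R^k$ can be uniformly approximated by continuous maps missing $A\times\{0\}$.*

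*Proof.* (i) Let $U$ be nonempty, convex and open. Approximating a point shows that $U\setminus A\neq\emptyset$. A reduced cycle of dimension $j\le m-2$ in $U\setminus A$ is carried by a map from a compact $j$-dimensional polyhedron. Extend this map over the cone, with values in $U$, and approximate the extension by a map missing $A$. A close approximation stays in $U$, and on the base it is homotopic in $U\setminus A$ to the original map. Hence the cycle bounds.

(ii) Let $(s_0,u_0)$ be the map, and fix a chart $\pi$ and $\eta>0$. Triangulate so that $\pi s_0$ and $u_0$ oscillate by less than $\eta$ on each simplex $\tau$. Put
$$U_\tau=\{x:\operatorname{dist}(\pi x,\operatorname{co}\pi s_0(\tau))<\eta\},\qquad B_\tau=\{u:\operatorname{dist}(u,\operatorname{co}u_0(\tau))<\eta\}.$$
The sets $Y_\tau=(U_\tau\times B_\tau)\setminus(A\times\{0\})$ increase with $\tau$. Each is convex if $0\notin B_\tau$, and is otherwise $(k+m-2)$-connected by (1) and the Hurewicz theorem. Induction over the skeleta gives a continuous map sending every $\tau$ into $Y_\tau$. ■

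The next lemma is a form of the fixed point transfer [5].

**Lemma 2.2.** *Let $Y$ be a compact convex set in a Hausdorff locally convex space, $O\subset Y$ open, and $L=B^d$ with $d\ge2$. Let $(G_p)_{p\in L}$ be a continuous family of scalar problems on $Y$, and let $\sigma:\partial L\to O$ be continuous. Assume that:*

(i) *$\Omega(G_p)\subset O$ for all $p\in L$;*

(ii) *the segment $[\sigma(p),x]$ lies in $O$ for all $p\in\partial L$ and $x\in\Omega(G_p)$.*

*Then $\sigma_*[\partial L]=0$ in $H_{d-1}(O)$.*

*Proof.* Let $\mathcal O$ be the set of $(p,x)\in L\times O$ such that $[\sigma(p),x]\subset O$ if $p\in\partial L$. It is open and contains all solution pairs. Its complement is therefore covered by finitely many sets $\{(p,x):G_p(x,y_i)<0\}$, $1\le i\le l$. Take a partition of unity $\theta_0,\dots,\theta_l$ subordinate to $\mathcal O$ and these sets. Choose any $y_0\in Y$ and put $b=\sum\theta_iy_i$. Outside $\mathcal O$, convexity gives $G_p(x,b(p,x))<0$, so $b(p,x)\ne x$.

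Regard $Q=\operatorname{co}\{y_0,\dots,y_l\}$ as a subset of some $\mathbb R^e$, and let $r:\mathbb R^e\to Q$ be a retraction. Approximate $(p,x)\mapsto x-b(p,rx)$ uniformly by a smooth map such that $0$ is a regular value of the map and of its restriction to $\partial L\times\mathbb R^e$. Its zero set $M$ is a compact oriented $d$-manifold whose boundary lies over $\partial L$. For a close approximation, $(p,rx)\in\mathcal O$ on $M$.

For each $p$ the map has degree one in $x$. Hence the projection $\operatorname{pr}:M\to L$ sends $[\partial M]$ to $\pm[\partial L]$. On $\partial M$, the map $\sigma\circ\operatorname{pr}$ is linearly homotopic in $O$ to $(p,x)\mapsto rx$. The latter extends to a map $M\to O$, so it annihilates $[\partial M]$. ■

**Definition 2.3.** (Regular and flat problems). A problem is *regular* if
$$f(x,y)=\varphi(\pi x,\pi y)-\varphi(\pi x,\pi x)\tag{2}$$
for a chart $\pi:X\to\mathbb R^n$ with image $D$ and a continuous $\varphi:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ such that:

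(i) each $\varphi_i(a,\cdot)$ is convex and has a jointly continuous gradient;

(ii) the vectors $v_i(a)=\nabla_2\varphi_i(a,a)$, $1\le i\le m$, are affinely independent for every $a$;

(iii) $\pi\Omega(f)\subset\operatorname{int}D$.

A problem is *flat* on a convex open set $V$ if
$$f(x,y)=\psi(\pi y-\pi x)\quad\text{for }x\in V,\ y\in X,$$
where $\pi$ is a chart, the $\psi_i$ are convex $C^1$ functions vanishing at $0$, and the vectors $v_i=\nabla\psi_i(0)$ are affinely independent with $0$ in the relative interior of their convex hull.

If $f$ is flat on $V$, a convex combination of the $\psi_i$ is nonnegative, so $V\subset\Omega(f)$. Flatness is preserved when the chart is enlarged. For a problem (2) satisfying (i), separation gives
$$x\in\Omega(f)\iff0\in\operatorname{co}\{v_1(\pi x),\dots,v_m(\pi x)\}\qquad(\pi x\in\operatorname{int}D).\tag{3}$$
For a continuous $q:\mathbb R^n\to\mathbb R^n$ we write
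$$f^q(x,y)=f(x,y)+\langle q(\pi x),\pi y-\pi x\rangle\mathbf 1.$$
For problems of the form (2), this adds $q$ to every $v_i$.

**Lemma 2.3.** *Let $X$ be infinite-dimensional.*

(i) *Regular problems, with $n$ larger than any prescribed number, are dense in $\mathcal E_m$.*

(ii) *If $f$ is regular and $x_0\in\Omega(f)$, then $f$ is a limit of problems each of which is flat on some convex open neighborhood of $x_0$.*

(iii) *Some problem is flat on $X$.*

*Proof.* (i) Uniform continuity lets us approximate $f$ by a finite sum $\sum_j\theta_j(\pi x)f(x_j,y)$ with continuous $\theta_j\ge0$. A continuous convex function on $X$ is a uniform limit of maxima of finitely many continuous affine functions, and these maxima can be smoothed. After enlarging the chart and subtracting the diagonal value, we obtain an approximation (2) satisfying Definition 2.3(i).

Adjoin at least $m-1$ further coordinates to the chart. For $i<m$, add to $\varphi_i$ a small nonzero multiple of the $i$th new coordinate of the second variable. This gives Definition 2.3(ii).

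Translate so that $0\in\operatorname{int}D$, and let $p$ be the gauge of $D$. Add $\delta p^r$, as a function of the second variable, to every $\varphi_i$. This function lies between $0$ and $\delta$ on $D$. At $a\in\partial D$ its derivative in the direction $-a$ is $-\delta r$. For large $r$ there is thus no solution over $\partial D$. Since $\Omega$ is u.s.c., the same holds when $\delta p^r$ is replaced by a smooth convex function close to it on $D$.

(ii) Put $a_0=\pi x_0$ and $q=-(\tau/m)\sum_iv_i(a_0)$ with small $\tau>0$. By (3), $0$ lies in the relative interior of $\operatorname{co}\{v_i(a_0)+q\}$. Let
$$\psi(b)=\varphi(a_0,a_0+b)-\varphi(a_0,a_0)+\langle q,b\rangle\mathbf 1.$$
For $x$ near $x_0$, the values $\psi(\pi y-\pi x)$ and $f(x,y)$ are close, uniformly in $y$. Take $\theta(x)\psi(\pi y-\pi x)+(1-\theta(x))f(x,y)$, where $\theta:X\to[0,1]$ is continuous, has small support and equals $1$ near $x_0$.

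(iii) Take a chart into $\mathbb R^m$ and $\psi_i(b)=b_i-\frac1m\sum_jb_j$. ■

## 3. Existence of Solutions in a Given Set

In this section $X$ is infinite-dimensional. We determine the compact sets from which solutions can always be removed by a small perturbation.

**Proposition 3.1.** *If $A\subset X$ is compact and $\operatorname{codim}A\ge m$, then $\{f\in\mathcal E_m:\Omega(f)\cap A=\emptyset\}$ is open and dense.*

*Proof.* Openness follows from upper semicontinuity. It remains to approximate a regular problem $f$ with $n\ge4m$. Put $k=n-m+1$.

The orthogonal complements of $\operatorname{span}\{v_i(a)-v_m(a)\}$ form a vector bundle of rank $k$ over $\mathbb R^n$, which is trivial. Choose linear isometries $T(a)$ of $\mathbb R^k$ onto its fibers, continuous in $a$. Then $u_0(a)=T(a)^*v_i(a)$ does not depend on $i$.

Choose convex polytopes $R',R$ with
$$\pi\Omega(f)\subset\operatorname{int}R',\qquad R'\subset\operatorname{int}R,\qquad R\subset\operatorname{int}D.$$
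Lifting the vertices of a triangulation gives a continuous $s_0:R\to X$ with $\pi s_0=\operatorname{id}$. Let $\eta>0$ be small.

*Step 1.* Lemma 2.1(ii) gives a continuous $(s,u):R\to X\times\mathbb R^k$ missing $A\times\{0\}$, with
$$|\pi s-\operatorname{id}|<\eta,\qquad|u-u_0|<\eta.$$
These properties survive small changes. We may therefore take $u$ piecewise affine and in general position. Then $\Sigma=u^{-1}(0)$ is a compact polyhedron of dimension at most $m-1$, and $s(\Sigma)\cap A=\emptyset$.

From now on we use $s$ only on $\Sigma$. Replace it by a close piecewise affine map. Then replace each vertex value $x$ by $(1-\tau)x+\tau x'$, with $\tau$ small and the points $\pi x'\in\operatorname{int}D$ chosen generically. This makes $e=\pi s:\Sigma\to\operatorname{int}D$ an embedding.

*Step 2.* We extend $e$ to a homeomorphism by Klee's device [9]. Choose an orthogonal splitting $a=(a',a'')$ of $\mathbb R^n$ into subspaces of dimension at least $2m$. For a generic splitting, $a\mapsto a'$ and $a\mapsto e''(a)$ are injective on $\Sigma$, because the secant directions of $\Sigma$ and of $e(\Sigma)$ form sets of dimension at most $2m-2$.

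Tietze's theorem gives continuous maps $\alpha,\beta$, bounded by $\eta$, such that
$$\alpha(a')=e''(a)-a'',\qquad\beta(e''(a))=e'(a)-a'\qquad(a\in\Sigma).$$
Let $h$ be the map $(a',a'')\mapsto(a',a''+\alpha(a'))$ followed by $(b',b'')\mapsto(b'+\beta(b''),b'')$. It is a homeomorphism of $\mathbb R^n$ with $h|_\Sigma=e$ and $|h-\operatorname{id}|\le2\eta$.

For small $\eta$ we have $h^{-1}(R')\subset R$. Define
$$q(a)=T(a)\big(u(h^{-1}a)-u_0(a)\big)\qquad(a\in R'),$$
extend $q$ continuously with the same bound, and put $g=f^q$. As $\eta\to0$ we have $g\to f$, so we may assume $\pi\Omega(g)\subset R'$. If $x\in\Omega(g)$, applying $T(\pi x)^*$ to (3) gives $u(h^{-1}\pi x)=0$. Hence
$$\pi\Omega(g)\subset C:=e(\Sigma).$$

*Step 3.* Extend $s\circ e^{-1}$ to a continuous map $t:\mathbb R^n\to\operatorname{co}s(\Sigma)$. Then $\pi t=\operatorname{id}$ on $C$ and $t(C)\cap A=\emptyset$. Choose a chart $\pi'$ and $\kappa>0$ such that $|\pi'x-\pi't(c)|>2\kappa$ for $x\in A$ and $c\in C$. Define the scalar problem
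$$w(x,y)=|\pi'y-\pi't(\pi x)|-|\pi'x-\pi't(\pi x)|.$$

Fix $\tau\in(0,1)$ with $\tau\operatorname{diam}\pi'(X)<\kappa$. There is an open neighborhood $N$ of $C$ such that, for $a\in N$,
$$\operatorname{dist}(\pi't(a),\pi'A)>\kappa,\qquad a+\tfrac{1-\tau}{\tau}(a-\pi t(a))\in D.$$
Let $x\in A$ and $a=\pi x\in N$. Choose $y'\in X$ over the last displayed point and put $y=(1-\tau)t(a)+\tau y'$. Then $\pi y=\pi x$, so $g(x,y)=0$, whereas $w(x,y)<0$. Thus $x\notin\Omega(g+\delta w\mathbf 1)$ for every $\delta>0$.

For small $\delta$, all solutions of $g+\delta w\mathbf 1$ lie over $N$. None of them belongs to $A$. ■

We need the converse in a local form.

**Proposition 3.2.** *Let $f\in\mathcal E_m$ be flat on $V$, and let $A\subset V$ be compact with $\operatorname{codim}A<m$. Then every neighborhood of $f$ contains a nonempty open set of problems each of which has a solution in $A$.*

*Proof.* *Step 1.* There are a convex open $U$ and $j\le m-1$ with $H_j(U,U\setminus A)\ne0$. By excision we may assume $U\subset V$. Take the least such $j$ for this $U$, and put $N=j+3$. By (1) and the Hurewicz theorem, there is a map
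$$(s,u):(B^N,\partial B^N)\to\big(U\times\mathbb R^3,\ (U\times\mathbb R^3)\setminus(A\times\{0\})\big)$$
representing a nonzero homology class.

Enlarge the chart of $f$ so that $n\ge2N+1$ and, for some $\eta\in(0,1)$, the following holds for $x\in X$ and $p\in B^N$:

$(*)$ If $|\pi x-\pi s(p)|<\eta$, then $x\in U$. If in addition $p\in\partial B^N$ and $|u(p)|<\eta$, then $x\notin A$.

This is possible by compactness. Put $D=\pi(X)$. Approximate $\pi s$ by a smooth embedding into $\operatorname{int}D$ and take a thin tubular neighborhood. The normal bundle is trivial, so we obtain an embedding
$$a:B^N\times B^{n-N}\to\operatorname{int}D,\qquad|a(p,\omega)-\pi s(p)|<\eta.$$

The vectors $v_i$ span a space of dimension $m-1$, in which their convex hull is a neighborhood of $0$. Choose a linear isomorphism $T:\mathbb R^3\times\mathbb R^{n-N}\times\mathbb R^j\to\mathbb R^n$ sending the last factor into this span. For small $\rho>0$ there are continuous convex weights $\lambda(\xi)$ with
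$$\sum_i\lambda_i(\xi)v_i=\rho T(0,0,\xi)\qquad(\xi\in B^j).$$
By Tietze's theorem there is a continuous $q$ with $\sup|q|=O(\rho)$ and
$$q(a(p,\omega))=\rho T(u(p),\omega,0).$$
It suffices to show that every $g$ close enough to $f^q$ has a solution in $A$.

*Step 2.* Choose $r>0$ such that $D$ contains the closed $r$-neighborhood of the image of $a$. Let $L=B^N\times B^{n-N}\times B^j$ and $Y=X\times MB^n$, with $M$ large. For $(p,\omega,\xi)\in L$ consider the scalar problem on $Y$ given by
$$G((x,\mu),(y,\nu))=\langle\lambda(\xi),g(x,y)\rangle-\langle\mu,\pi y-\pi x\rangle+\langle\pi x-a(p,\omega),\nu-\mu\rangle.$$
Let $(x,\mu)$ be a solution. Taking $\nu=\mu$ gives
$$\langle\lambda(\xi),g(x,y)\rangle\ge\langle\mu,\pi y-\pi x\rangle\quad\text{for all }y\in X.\tag{4}$$
Taking $y=x$ gives $\pi x=a(p,\omega)-\kappa\mu$, where $\kappa\ge0$, and $\kappa=0$ unless $|\mu|=M$. If $|\mu|=M$, use in (4) a point $y$ over $a(p,\omega)+r\mu/M$. This yields $\|g\|\ge rM$, which is false for large $M$. Hence $\pi x=a(p,\omega)$, and $x\in U\subset V$ by $(*)$.

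Now use in (4) points $y$ over $\pi x+\tau e$, with $|e|=1$ and $0<\tau\le r$. Since $f$ is flat on $V$, we get
$$\Big|\mu-\sum_i\lambda_i(\xi)v_i-q(\pi x)\Big|\le o(1)+\|g-f^q\|/\tau,$$
where $o(1)\to0$ as $\tau\to0$ and depends only on $\psi$. Fix a small $\tau$, and then take $g$ close to $f^q$. All solutions then satisfy
$$|(\rho T)^{-1}\mu-(u(p),\omega,\xi)|<\eta.\tag{5}$$

*Step 3.* Suppose that $\Omega(g)\cap A=\emptyset$. If $\mu=0$, then (4) gives $x\in\Omega(g)$. Thus all solutions $(x,\mu)$ lie in
$$O=(U\times\mathbb R^n)\setminus(A\times\{0\}).$$
Put $\sigma(p,\omega,\xi)=(s(p),\rho T(u(p),\omega,\xi))$. For large $M$ this map takes values in $Y$.

Let $(p,\omega,\xi)\in\partial L$, and let $(x',\mu')$ lie on the segment from $\sigma(p,\omega,\xi)$ to a corresponding solution. Then $|\pi x'-\pi s(p)|<\eta$. If $\mu'=0$, then (5) gives $|(u(p),\omega,\xi)|<\eta$. This forces $p\in\partial B^N$, and so $x'\notin A$ by $(*)$. The segment therefore lies in $O$.

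Since $L$ is homeomorphic to a ball, Lemma 2.2 shows that $\sigma|_{\partial L}$ is null-homologous in $O$. But, up to the isomorphism $\rho T$, the map $\sigma$ is the product of $(s,u)$ with the identity of $B^{n-N}\times B^j$. Its relative class is nonzero by the Künneth formula, and so is the boundary of that class by (1). This is a contradiction. ■

**Theorem 3.1.** *Let $X$ be infinite-dimensional and $A\subset X$ compact. The following are equivalent:*

(i) *a generic problem in $\mathcal E_m$ has no solution in $A$;*

(ii) *$\operatorname{codim}A\ge m$.*

*If they fail, every problem in some nonempty open subset of $\mathcal E_m$ has a solution in $A$.*

*Proof.* Combine Propositions 3.1 and 3.2 with Lemma 2.3(iii). ■

## 4. Continuity of the Solution Mapping

We now prove the main result.

**Theorem 4.1.** *Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $m\ge1$. The following are equivalent:*

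(i) *for generic $f\in\mathcal E_m$, all solutions are strict and $\Omega$ is continuous at $f$;*

(ii) *for generic $f\in\mathcal E_m$, all solutions are strict;*

(iii) *$X$ has an $m$-sieve.*

*Proof.* Clearly (i) implies (ii). A finite-dimensional $X$ has a sieve with empty remainders, and for that sieve the proof of (i) below does not need Proposition 3.1. So all three statements hold in this case. Assume now that $X$ is infinite-dimensional.

(iii) ⇒ (i). For compact $C$ and open $V\supset C$, let $\mathcal S(C,V)$ be the set of problems $f$ such that
$$x\in C\cap\Omega(f)\ \text{ and }\ f(x,y)\in-\mathbb R^m_+\quad\Longrightarrow\quad y\in V.$$
This set is open by compactness. It is also dense. Indeed, take a chart with $\pi(C)\cap\pi(X\setminus V)=\emptyset$, and let
$$g(x,y)=f(x,y)+\delta(|\pi y|^2-|\pi x|^2)\mathbf 1,\qquad\delta>0.$$
If $g(x,y)\in-\mathbb R^m_+$ and $\pi x\ne\pi y$, then every component of $g(x,\frac{x+y}2)$ is negative, so $x\notin\Omega(g)$.

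We use the Banach–Mazur theorem [11]. Two players alternately choose decreasing nonempty open subsets of $\mathcal E_m$. If the second player can force the intersection into a given set, that set is residual.

The second player maintains a finite set $T_n$ of nodes of level $n$ such that $\Omega(g)\subset\bigcup_{s\in T_n}V_s$ for all $g$ in the current open set. Initially $T_0$ consists of the root. Given a move $W$ of the opponent, the second player proceeds as follows.

(a) Choose $f\in W$ and compact sets $C_s\subset V_s$, $s\in T_n$, whose interiors cover $\Omega(f)$. Shrink $W$ so that they cover $\Omega(g)$ for all $g\in W$. By Proposition 3.1, some $g\in W$ has no solution in the intersection of any $C_s$ with the remainder of $V_s$. Finitely many sets $V_t$, indexed by children of nodes in $T_n$, then cover $\Omega(g)$. Shrink $W$ so that they cover the solution sets of all its members.

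(b) Treat these nodes $t$ one at a time. If $\Omega(g)\cap\operatorname{cl}V_t=\emptyset$ for some $g\in W$, replace $W$ by the open set of all such $g$ and discard $t$. Let $T_{n+1}$ consist of the remaining nodes. Then
$$\Omega(g)\cap\operatorname{cl}V_t\ne\emptyset\quad\text{for all }g\in W,\ t\in T_{n+1}.\tag{6}$$

(c) Intersect $W$ with the sets $\mathcal S(\operatorname{cl}V_t,V_s)$, where $t\in T_{n+1}$ and $s$ is its parent. Play the resulting set.

Let $f$ belong to all the sets played, and let $x\in\Omega(f)$. By König's lemma there is a branch $(s_n)$ with $s_n\in T_n$ and $x\in V_{s_n}$. Then $\bigcap_n\operatorname{cl}V_{s_n}=\{x\}$, so the sets $\operatorname{cl}V_{s_n}$ form a neighborhood base at $x$. By (6), each of them meets $\Omega(g)$ for all $g$ near $f$. Hence $\Omega$ is l.s.c. at $f$.

If $f(x,y)\in-\mathbb R^m_+$, then (c) puts $y$ in every $V_{s_n}$. So $y=x$, and $x$ is strict.

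(ii) ⇒ (iii). Let $\mathcal D_1,\mathcal D_2,\dots$ be dense open sets whose intersection consists of problems with only strict solutions. We attach to each node $s$ an open set $W_s\subset\mathcal E_m$, a nonempty convex open set $V_s\subset X$, and a problem $f_s\in W_s$ that is flat on $V_s$.

At the root take $\mathcal E_m$, $X$ and the problem of Lemma 2.3(iii). The children of a node $s$ of level $n-1$ are all such triples $(W_t,V_t,f_t)$ satisfying
$$\operatorname{cl}W_t\subset W_s\cap\mathcal D_n,\qquad\operatorname{diam}W_t<\tfrac1n,\qquad\operatorname{cl}V_t\subset V_s,\qquad|f_t|<\tfrac1n\text{ on }V_t\times V_t.$$

Along an infinite branch the problems $f_s$ converge to some $f\in\bigcap_n\mathcal D_n$. Suppose that $x$ and $y$ lie in all the sets $V_s$ of the branch. Since $V_s\subset\Omega(f_s)$, we have $x\in\Omega(f)$. Also $f(x,y)=0$. Strictness gives $x=y$.

Finally, let $A$ be a compact subset of the remainder of a node $s$ of level $n-1$. Let $f\in W_s\cap\mathcal D_n$ be regular, and let $x_0\in\Omega(f)\cap V_s$. By Lemma 2.3(ii), $W_s\cap\mathcal D_n$ contains a problem that is flat near $x_0$. Sufficiently small neighborhoods of that problem and of $x_0$ define a child $t$ with $x_0\in V_t$. Hence $\Omega(f)\cap A=\emptyset$.

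Such problems $f$ are dense in $W_s$ by Lemma 2.3(i). Proposition 3.2, applied to $f_s$, now gives $\operatorname{codim}A\ge m$. ■

**Corollary 4.1.** *Suppose that there are compact sets $A_1,A_2,\dots\subset X$ of codimension at least $m$ such that $G=X\setminus\bigcup_nA_n$ is metrizable. Then the statements of Theorem 4.1 hold. For $m=1$, those statements hold if and only if $X$ has a dense completely metrizable subspace.*

*Proof.* We may assume that $X$ is infinite-dimensional. The set $G$ is a dense metrizable $G_\delta$ subset of a compact space, so it has a complete compatible metric. Let the children of a set $V$ of level $n-1$ be all nonempty open $V'$ with $\operatorname{cl}V'\subset V$ and $\operatorname{diam}(V'\cap G)<1/n$.

Along a branch, the traces on $G$ converge to a point. By density of $G$, the branch has no other common point. Each remainder lies in $\bigcup_nA_n$, which generic solution sets avoid by Proposition 3.1. Its compact subsets therefore have codimension at least $m$, by Theorem 3.1. So we have an $m$-sieve.

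A dense completely metrizable subspace is a $G_\delta$ set, which proves sufficiency for $m=1$. Conversely, in a $1$-sieve the children of $V_s$ have dense union in $V_s$. Taking maximal disjoint refinements level by level, we may assume that each level is a disjoint family with dense union. The intersection of these unions is a dense $G_\delta$ set, on which the levels induce a $\sigma$-discrete base. It is metrizable, and hence completely metrizable. ■

**Remark 1.** The results also apply to moving cones $C(x)=M(x)^{-1}\mathbb R^m_+$, where $M:X\to GL_m(\mathbb R)$ is continuous and $f(x,\cdot)$ is $C(x)$-convex. Multiplication by $M(x)$ identifies that space of problems with $\mathcal E_m$.

## 5. Continuity on Weakly Compact Sets

A weak\* compact subset of a dual Banach space is *norm-fragmented* if each of its nonempty subsets has nonempty relatively weak\* open subsets of arbitrarily small norm diameter. Weak\* compact subsets of duals of Asplund spaces have this property. So do weakly compact subsets of any Banach space, viewed in the bidual. See [10].

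**Theorem 5.1.** *Let $X$ be a nonempty norm-fragmented weak\* compact convex set, with its weak\* topology. In particular, $X$ may be any nonempty weakly compact convex subset of a Banach space, with its weak topology. Then, for every $m$, a generic $f\in\mathcal E_m$ has only strict solutions and is a point of continuity of $\Omega$.*

*Proof.* Let $A_\varepsilon$ be the compact set of points all of whose neighborhoods in $X$ have norm diameter at least $\varepsilon$. The norm metrizes $X\setminus\bigcup_nA_{1/n}$. Call a compact set *negligible* if it satisfies the hypothesis of Lemma 2.1(i). By that lemma and Corollary 4.1, it suffices to prove that $A_\varepsilon$ is negligible.

*Step 1. If $c\in A_\varepsilon$ and $F$ is a finite-dimensional subspace, every neighborhood of $c$ contains a point $x$ with $\operatorname{dist}(x,F)\ge\varepsilon/5$.*

Suppose not. Given a net $x_\alpha\to c$ in $X$, we can eventually choose $w_\alpha\in F$ with $\|x_\alpha-w_\alpha\|<\varepsilon/5$. A subnet of $(w_\alpha)$ converges in norm to some $w$, and $\|c-w\|\le\varepsilon/5$. Along that subnet, $\limsup\|x_\alpha-c\|\le2\varepsilon/5$. It follows that some neighborhood of $c$ has diameter less than $\varepsilon$, a contradiction.

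*Step 2. A compact set $C\subset A_\varepsilon$ of diameter less than $\delta=\varepsilon/(24m)$ is negligible.*

Translate so that $0\in C$. Let $\sigma:L\to X$ be continuous, where $L$ is a compact polyhedron with $\dim L\le m-1$. Let $P$ be any weak\* continuous seminorm. Triangulate $L$ so that the $P$-oscillation of $\sigma$ on each simplex is at most $1$. Call a vertex $i$ *near* if $P(\sigma(i)-c_i)\le3$ for some $c_i\in C$, and *far* otherwise.

For far vertices put $x_i=\sigma(i)$. Then treat the near vertices in order. By Step 1 we can choose $x_i\in X$ and a weak\* continuous functional $\ell_i$ of norm at most one such that:

- $P(x_i-c_i)\le1$, and $|\ell_j(x_i)|<\delta$ for every earlier near vertex $j$;
- $\ell_i$ vanishes at all previously chosen points, and $\ell_i(x_i)>\varepsilon/6$.

Let $\sigma'$ be the piecewise affine map with vertex values $x_i$. Then $P(\sigma'-\sigma)\le5$.

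Consider a value $z=\sum\lambda_ix_i$ of $\sigma'$ on some simplex. If the near vertices have total weight less than $1/2$, the simplex has a far vertex $i$, and $P(z-\sigma(i))\le1+4\cdot\frac12=3$. Hence $z\notin C$. Otherwise some near vertex has $\lambda_i\ge1/(2m)$, and
$$\|z\|\ge\ell_i(z)>\frac{\varepsilon}{12m}-\delta=\delta.$$
Again $z\notin C$. Since $P$ is arbitrary, $C$ is negligible.

*Step 3.* Maps missing a given compact set form an open set of maps. Hence finite unions of negligible sets are negligible, as are their compact subsets. Let $S$ be the closed set of points of $A_\varepsilon$ that have no closed neighborhood $N$ with $A_\varepsilon\cap N$ negligible. Every compact subset of $A_\varepsilon\setminus S$ is negligible.

Suppose that $S\ne\emptyset$. Fragmentability gives a closed neighborhood $N$ of a point of $S$ with $\operatorname{diam}(S\cap N)<\delta$. By Step 2, any map $L\to X$ as above can be approximated by one missing $S\cap N$. The new map misses the closure of some open $V\supset S\cap N$. The set $(A_\varepsilon\cap N)\setminus V$ is negligible, so a further small change makes the map miss all of $A_\varepsilon\cap N$.

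This contradicts the definition of $S$. Thus $S=\emptyset$, and $A_\varepsilon$ is negligible. ■

The next example shows that the dependence on $m$ is real.

**Example 1.** Fix $m\ge1$ and an uncountable set $\Gamma$. For $z\in[0,1]^\Gamma$, let $s_n(z)$ be the supremum of the averages of $n$ distinct coordinates of $z$, and put $d=\sum_{n\ge1}2^{-n}s_n$. The function $d$ takes values in $[0,1]$. It is convex, nondecreasing, l.s.c. in the product topology and Lipschitz in the supremum norm. Define
$$X=\Big\{(t,y,z)\in\mathbb R^m\times\ell^2\times[0,1]^\Gamma:\ \|y\|^2+\frac{|t|^2}{2-d(z)}\le1\Big\},$$
with the weak topology on $\ell^2$. The defining function is convex and l.s.c., so $X$ is compact and convex.

*On this set, $\Omega$ is generically continuous on $\mathcal E_m$, but it fails to be l.s.c. at every point of a nonempty open subset of $\mathcal E_{m+1}$.*

For the first assertion, consider a point with $t\ne0$, with $z$ finitely supported, and with equality in the defining inequality. Let $(t_\alpha,y_\alpha,z_\alpha)$ converge to it in $X$. Both terms of the inequality are l.s.c., so both converge. Thus $y_\alpha\to y$ in norm and $d(z_\alpha)\to d(z)$. For the same reason, $s_n(z_\alpha)\to s_n(z)$ for every $n$.

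If the support $F$ of $z$ has $n-1$ elements, then
$$\sup_{\gamma\notin F}z_{\alpha,\gamma}\le ns_n(z_\alpha)-\sum_{\gamma\in F}z_{\alpha,\gamma}\longrightarrow0.$$
So the point lies in none of the sets $A_\varepsilon$ formed with the norm $|t|+\|y\|+\|z\|_\infty$.

Any continuous map from a compact polyhedron of dimension at most $m-1$ into $X$ can be approximated by a map with values at such points. First make it piecewise affine, with finitely supported $y$ and $z$ at the vertices. Next replace the map $\sigma$ by $(1-\tau)\sigma+\tau(t',0,0)$, with small $\tau$ and generic $t'\in B^m$, so that $t$ never vanishes. Finally add to $y$ the nonnegative multiple of a distant basis vector that produces equality. Lemma 2.1(i) and Corollary 4.1 now apply.

For the second assertion, let $A=\{t=0\}$. The set $X\setminus A$ retracts onto the sphere $\{(t,0,0):|t|=1\}$, so $H_m(X,X\setminus A)\ne0$. By Theorem 3.1, every $g$ in some nonempty open subset of $\mathcal E_{m+1}$ has a solution in $A$.

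By the Stone–Weierstrass theorem, such a $g$ depends on only countably many coordinates $z_\gamma$ in each argument. Choose $\gamma$ outside this countable set. Replacing $z_\gamma$ by $1$ in a solution belonging to $A$ gives another solution. However, for $\delta>0$ the problem
$$g(x,x')+\delta(z'_\gamma-z_\gamma)\mathbf 1$$
has no solution with $z_\gamma>0$, because lowering that coordinate to zero stays in $X$ and makes every component negative. Hence $\Omega$ is not l.s.c. at $g$. ■

Finally, Theorem 5.1 does not extend to the moving constraints of [8] when the constraint mapping is kept fixed.

**Example 2.** Let $\Gamma=[0,1]^2$, let $B$ be the unit ball of $\ell^2(\Gamma)$ with the weak topology, and let $X=\Gamma\times[0,1]\times B$. Define
$$K(t,s,z)=\{t\}\times[0,1]\times\Big\{\Big(\frac{z_\gamma}{1+|t-\gamma|}\Big)_{\gamma\in\Gamma}\Big\}.$$
This mapping is continuous and has compact convex values. A point $(t,s,z)$ is fixed exactly when $z$ is a multiple of $e_t$. For $g\in\mathcal E_1$ put
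$$\Omega_K(g)=\{x\in K(x):g(x,x')\ge0\text{ for all }x'\in K(x)\},$$
and let $f(x,x')=\big(1-4t_1(s-\tfrac12)^+\big)(s'-s)$.

*The mapping $\Omega_K$ is not l.s.c. at any $g$ with $\|g-f\|<1/16$.*

Choose $t_2$ so that $g$ depends on no coordinate $z_\gamma$ with $\gamma_2=t_2$, and consider the points $((t_1,t_2),s,0)$. Such a point is not a solution if $s=1/2$, or if $t_1=0$ and $s\ge1/2$.

For $t_1=1$, the values of $s$ that can be improved by a move to the left, and those that can be improved by a move to the right, form two open sets. They are disjoint by convexity, and they contain $1/2$ and $7/8$ respectively. So some $s\in(1/2,7/8)$ gives a solution.

Let $t_1$ be the least value that admits a solution with $s\ge1/2$, and put $t=(t_1,t_2)$. Then $t_1>0$ and $s>1/2$, and $(t,s,e_t)$ also belongs to $\Omega_K(g)$.

Let $g_\delta$ be obtained from $g$ by multiplying the first coordinate of both arguments by $1-\delta$. Then $g_\delta\to g$ as $\delta\downarrow0$. A solution of $g_\delta$ in the open set $\{s>1/2,\ z_t>1/2\}$ must have $\Gamma$-component $t$. It would give a solution $(((1-\delta)t_1,t_2),s,0)$ of $g$ with $s>1/2$, contrary to the minimality of $t_1$. Hence $\Omega_K$ is not l.s.c. at $g$. ■
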